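# A Square-Root Barrier for Random and Smoothed Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix Lee–Sidford barrier of Song and Zhang has parameter $\widetilde O(m)$ on every spectrahedron of dimension $m$. For polytopes, such a bound is optimal even on random instances. We show that for random spectrahedra the optimal parameter is $\widetilde\Theta(\sqrt m)$. If a semidefinite program has $m$ Gaussian $n\times n$ constraint matrices and an arbitrary objective, then an explicit barrier with parameter $\widetilde O(\sqrt m)$ solves it in $\widetilde O(m^{1/4})$ interior-point iterations. More generally, add Gaussian noise to matrices whose unit combinations have norm at most $\kappa$. The worst case of the resulting optimal barrier parameter is $\widetilde\Theta(\min\{m,n,\sqrt m+\kappa\})$.

## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. For $A_1,\dots,A_m,C\in\mathbb S^n$, consider the semidefinite program (SDP)
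$$\max_{X\succeq0}\ \langle C,X\rangle\quad\text{subject to}\quad \operatorname{tr}X=b_0,\quad\langle A_i,X\rangle=b_i\quad(i\in[m]).$$
Write $\mathcal A(y):=\sum_iy_iA_i$. The dual minimizes $b_0x+b^\top y$ over
$$\Omega:=\{(x,y)\in\mathbb R\times\mathbb R^m:\ S:=xI+\mathcal A(y)-C\succ0\}.$$
An SDP without the trace constraint corresponds to the slice $x=0$, which inherits every barrier for $\Omega$. We assume $1\le m\le n^2/8$ throughout.

Given a $\nu$-self-concordant barrier, an interior-point method reaches high accuracy in $\widetilde O(\sqrt\nu)$ iterations [NN94]. The logarithmic barrier has $\nu=n$. Song and Zhang [SZ26] recently obtained an efficiently computable barrier with $\nu=O(m\log^2(2mn))$, extending the construction of Lee and Sidford for linear programs [LS19].

For linear programs this settles the typical case as well as the worst case. A polytope in $\mathbb R^m$ with one simple vertex already requires $\nu\ge m$ [NN94, Proposition 2.3.6], and random polytopes have simple vertices. Spectrahedra behave differently. For generic data, the slack at a boundary point has corank $O(\sqrt m)$ [AHO97], so no single boundary point forces $\nu\gg\sqrt m$. Genericity alone is not enough, since a slightly perturbed cube still requires $\nu=\Omega(m)$. This suggests a quantitative question:

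> *Is the matrix Lee–Sidford barrier optimal on a typical spectrahedron, as the Lee–Sidford barrier is on a typical polytope?*

We show that it is off by a square, and we determine how much noise is needed to improve on it.

### 1.1 Our results

A *GOE matrix* is a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ off it. Our model is
$$A_i=\bar A_i+G_i,\qquad \Big\|\sum_ih_i\bar A_i\Big\|\le\kappa|h|\quad\text{for all }h\in\mathbb R^m.\tag{1.1}$$
Here the $G_i$ are independent GOE matrices, $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean norm. The matrices $\bar A_i$ and $C$ are fixed before the noise is drawn. The objective $C$ is not perturbed and may have any norm. The vector $(b_0,b)$ may depend on the noise.

The case $\kappa=0$ gives Gaussian constraints. Its slice $\{y:I+\sum_iy_iG_i\succ0\}$ is the *random spectrahedron* of [BKL19]. The case $\kappa=1/\sigma$ describes a pencil of norm one with entrywise noise $\sigma$.

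**Main result I:** Noise lowers the barrier parameter below both the dimension and the matrix size.

**Theorem 1.1** (Upper bound; informal version of Theorem 2.1). *With probability at least $1-(2n)^{-m}$, the region $\Omega$ has an explicit self-concordant barrier with parameter $O((\sqrt m+\kappa)\log^{10}(2n))$.*

**Main result II:** Both terms are necessary, even for barriers that cannot be computed efficiently.

**Theorem 1.2** (Lower bounds; informal version of Theorem 6.1). *If $\kappa=0$, then with high probability every barrier for $\Omega$, and every barrier for the random spectrahedron, has parameter $\widetilde\Omega(\sqrt m)$. For every $\kappa$, some choice of $\bar A_i$ and $C$ forces parameter $\Omega(\min\{m,n,\kappa\})$.*

Together with the known bounds $n$ and $O(m)$, these theorems identify the smoothed barrier parameter as $\widetilde\Theta(\min\{m,n,\sqrt m+\kappa\})$.

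The barrier is also cheap to use. For $m\le n$ and $\kappa=O(\sqrt m)$, Theorem 7.1 follows its central path from a near-central point in $\widetilde O(m^{1/4})$ iterations. Each costs $(n^\omega+mn^2)n^{o(1)}$, where $\omega$ is the matrix multiplication exponent.

We have not optimized the logarithmic factors. The lower bounds concern the barrier parameter and do not rule out methods with fewer iterations.

### 1.2 Comparison with earlier work

| Barrier | Instances | Parameter | Iterations |
|---|---|---|---|
| Logarithmic [NN94] | all | $n$ | $n^{1/2}$ |
| Hybrid, $m\le n$ [NN94, Ans00] | all | $\sqrt{mn}$ | $(mn)^{1/4}$ |
| Universal [NN94] | all | $m$ | $m^{1/2}$ |
| Matrix Lee–Sidford [SZ26] | all | $m$ | $m^{1/2}$ |
| This work | Gaussian $A_i$, any $C$ | $\sqrt m$ | $m^{1/4}$ |
| This work | model (1.1) | $\sqrt m+\kappa$ | $m^{1/4}+\kappa^{1/2}$ |

*Table 1. Barrier parameters and iteration counts, without logarithmic factors.*

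The smoothed analysis of interior-point methods in [DST11] bounds the logarithm of a condition number and leaves the factor $\sqrt\nu$ unchanged.

The scale $\sqrt m$ is that of the Barvinok–Pataki rank bound [Bar95, Pat98]. It also governs the Burer–Monteiro method on generic and smoothed instances [BVB16, BBJN18, CM22]. Theorem 1.1 is an interior-point counterpart of those results. They concern approximate stationary points, whereas a barrier must be controlled on the whole feasible region.

Other work on random or perturbed SDPs studies the optimal rank [AB15, R26] and polynomial-time solvability [P26]. The worst-case running time of [SZ26] has been improved for $m=\Theta(n)$ in [F26]. Our contribution is to the barrier parameter and the iteration count. We know of no earlier bound on the parameter of order below $\min\{m,n\}$ in any of these random models.

### 1.3 Technical overview

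Let $H$ be a direction of the slack, and let $T=S^{-1/2}HS^{-1/2}$. A weighted logarithmic barrier has Hessian comparable to $\operatorname{tr}[WT^2]$ and parameter comparable to $\operatorname{tr}W$. It is self-concordant when this Hessian dominates $\|T\|^2$.

**Step 1: weight only the smallest eigenvalues.** We give weight about one to the $r$ smallest eigenvalues of $S$, which lie below a cutoff $\lambda$. Suppose that $H=\mathcal A(h)$, where $h$ is a unit vector orthogonal to $y$. The noise in $H$ is then independent of $S$. Its $r\times r$ block on the weighted eigenvectors has Frobenius norm $\Omega(r)$, except with probability $e^{-\Omega(r^2)}$. Choosing $r^2\approx m\log n$ pays for a union bound over $y$ and $h$. A Frobenius norm of $r$ also dominates the spikes in $H$, which have size about $\sqrt m+\kappa$.

**Step 2: the radial direction.** Independence fails for $h=y$. However, $\mathcal A(y)=S-xI+C$, and the direction $S$ has $T=I$. We control the two remaining matrices $I$ and $C$ by the potential of [SZ26], whose total weight is then at most two. We still need to bound the coefficient of $S$, and we do so with barriers for $O(\log n)$ redundant constraints.

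**Step 3: the lower bound.** We use fresh blocks of variables to push the $\widetilde\Omega(\sqrt m)$ smallest eigenvalues together. The side effects of each push form a Dyson Brownian motion, in which the other eigenvalues only compress the cluster. Near the resulting point, the region contains a cube whose faces are all close to the boundary.

### 1.4 Organization

Part I proves the upper bound. Section 2 defines the barrier, Section 3 collects tools, Section 4 analyzes its three terms, and Section 5 proves self-concordance. Part II contains the lower bounds (Section 6) and the algorithm (Section 7).

# Part I. The barrier

## 2 The main geometric result

Orthogonal conjugation preserves the model, and a shift of $x$ adds a multiple of $I$ to $C$. We may therefore assume
$$-C=\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n),\qquad0=\gamma_1\le\dots\le\gamma_n .$$
For a large absolute constant $K_0$, set
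$$p:=\lceil\log(2n)\rceil,\qquad r:=\big\lceil K_0(\kappa+\sqrt{mp})\big\rceil+\tfrac12,\qquad k:=\lfloor r/2\rfloor .$$
If $r>n/2$, the logarithmic barrier proves Theorem 1.1. **In Part I we assume $r\le n/2$.** In particular, $n$ is large and $\kappa\le n$.

The barrier has three terms. The *spectral term* is
$$f(S):=\min_{\lambda>0}\{\operatorname{tr}u(S/\lambda)-r\log\lambda\},\qquad u(t):=\sum_{j\ge p}\frac1{j(1+t)^j}.$$
Since $u'(t)=-t^{-1}(1+t)^{-p}$, the minimizer $\lambda=\lambda(S)$ is the unique solution of
$$\operatorname{tr}D^p=r,\qquad D:=\lambda(S+\lambda I)^{-1}.\tag{2.1}$$

The *Lee–Sidford term* is $\psi(S):=\varphi(S+\lambda(S)I)$. Here $\varphi$ is the potential of [SZ26] for a basis of $\operatorname{span}\{I,\Gamma\}$ (Fact 3.2).

Write $X_N$ for the leading $N\times N$ block of a matrix $X$, and let $\mathcal N:=\{16r^2\cdot2^j:j=0,1,\dots\}\cap[1,n]$. The *redundant term* is
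$$B(x,y):=-\log\det S_k-\sum_{N\in\mathcal N}\log\big((x+\gamma_N)\operatorname{tr}S_k-c_1kN|y|^2\big),$$
where $c_1>0$ is a small absolute constant. With large absolute constants $K_1$ and $K_2$, the barrier is
$$F:=\alpha\big(K_1p^2(f+B)+\psi\big),\qquad\alpha:=K_2p^7 .$$

Fix a point of $\Omega$ and a direction $(\xi,h)$. Primes denote derivatives in this direction. For $X\in\mathbb S^n$, put $\widetilde X:=(S+\lambda I)^{-1/2}X(S+\lambda I)^{-1/2}$ and $\|X\|_\lambda:=\|\widetilde X\|$. Let $M$ be the gradient matrix of $\varphi$ at $S+\lambda I$, and define
$$H:=\xi I+\mathcal A(h),\quad T:=S^{-1/2}HS^{-1/2},\quad q:=\operatorname{tr}[D^pT^2],\quad v:=\operatorname{tr}[M\widetilde H^2].$$
The *proxy Hessian* is the quadratic form $Q:=p^2(q+B'')+v$.

**Theorem 2.1** (Square-root barrier). *With probability at least $1-(2n)^{-m}$, the following statements hold.*

*(a) The function $F$ is a $\nu$-self-concordant barrier for $\Omega$, with $\nu=O((\sqrt m+\kappa)p^{10})$.*

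*(b) At every point and in every direction, $\alpha Q/2\le F''\lesssim\alpha pQ$, $\ \|H\|_\lambda^2\lesssim Q$, and $\|T\|^2\lesssim p^2Q$.*

## 3 Preliminaries for the barrier

We write $a\lesssim b$ for $a=O(b)$, and $c$ denotes a positive absolute constant. The constants in Sections 3–5 do not depend on $K_0$, except in the final bound on $\nu$. We choose $K_0$ last.

### 3.1 Self-concordance

A convex $C^3$ function $F$ on an open convex set is a *$\nu$-self-concordant barrier* if it diverges at the boundary and satisfies $|F'''|\le2(F'')^{3/2}$ and $(F')^2\le\nu F''$ along every line.

**Fact 3.1** ([NN94]; [Nes18, Chapter 5]). *Affine substitutions preserve these properties, and parameters add under sums. A step with $F''<1$ stays in the domain, and $e^{-F/\nu}$ is concave. The barrier $-\log\det$ on $k\times k$ matrices has parameter $k$. The barrier $-\log(ab-|w|^2)$ on $\{a,b>0,\ ab>|w|^2\}$ has parameter $2$.*

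### 3.2 The matrix Lee–Sidford potential

Let $E_1,\dots,E_d$, with $d\le2$, be a basis of $\operatorname{span}\{I,\Gamma\}$, and let $s:=2\lceil\log(2dn)\rceil=O(p)$. For $X\succ0$, put $V_i:=X^{-1/2}E_iX^{-1/2}$ and
$$\varphi(X):=\frac12\min_{W\succ0}\Big\{\frac1s\operatorname{tr}\Big[\Big(\sum_{i,j}W_{ij}V_iV_j\Big)^s\Big]-\log\det W-d\Big\}.$$

**Fact 3.2** ([SZ26, Section 5]). *The function $\varphi$ is smooth. For each $X\succ0$ there is a gradient matrix $M\succ0$, with $\operatorname{tr}M=d$, such that every direction $H\in\mathbb S^n$ satisfies, with $U:=X^{-1/2}HX^{-1/2}$,*
$$\varphi'=-\operatorname{tr}[MU],\qquad\operatorname{tr}[MU^2]\le\varphi''\le(2s+1)\operatorname{tr}[MU^2],\qquad|\varphi'''|\lesssim s^{5/2}\|U\|\operatorname{tr}[MU^2].$$
*If $H\in\operatorname{span}\{I,\Gamma\}$, then also $\|U\|^2\le9\operatorname{tr}[MU^2]$.*

The first two claims are Lemma 5.6 of [SZ26], and the last is Lemma 5.8. For the third derivative, the computation in Section 5.7 there gives
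$$|\varphi'''|\le\Big(20s\big(\|U\|+\sqrt{6\varphi''}\big)+\big(3\sqrt{2s+1}+1\big)\|U\|\Big)\varphi''.$$
That computation uses only Lemmas 5.3, 5.4, 5.6 and 5.7, which hold for all symmetric directions. The stated bound follows because $\varphi''\lesssim s\operatorname{tr}[MU^2]\lesssim s\|U\|^2$.

### 3.3 Trace words

The splitting in the next proof is taken from [SZ26, Lemma 5.2].

**Lemma 3.3** (Trace words). *Let $T$ be symmetric, let $D\succ0$ be diagonal, and let $q=\operatorname{tr}[D^pT^2]$. Let $W_j=Z_jD^{a_j}$, where the $Z_j$ are diagonal contractions and $a_j\ge0$. Then*
$$|\operatorname{tr}[W_1TW_2T]|\le q\ \text{ if }a_1+a_2=p,\qquad|\operatorname{tr}[W_1TW_2TW_3T]|\le\|T\|q\ \text{ if }a_1+a_2+a_3=p .$$

*Proof.* For $0\le a\le p$, the weighted AM–GM inequality gives $\sum_{i,j}d_i^ad_j^{p-a}T_{ij}^2\le q$. This proves the first bound.

For the second, rotate the trace so that $a_1$ is the largest exponent. Then $a_2,a_3\le p/2$, and the trace equals
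$$\operatorname{tr}\big[(Z_1D^{p/2-a_2}TW_2)\,T\,(W_3TD^{p/2-a_3})\big].$$
Both outer factors have Frobenius norm at most $\sqrt q$. ∎

### 3.4 Gaussian matrices

Part (c) below is a crude overcrowding estimate. Sharper estimates appear in [Ngu18] and were applied to SDPs in [BBJN18].

**Lemma 3.4** (Three tail bounds). *Let $G$ be an $n\times n$ GOE matrix.*

*(a) For fixed $0\preceq D\preceq2I$, we have $\|D^{1/2}GD^{1/2}\|\lesssim\sqrt{\operatorname{tr}D}+t$ with probability at least $1-2e^{-t^2}$. The same holds if a principal block of $G$ is set to zero.*

*(b) Let $g_j$ be independent Gaussians with arbitrary means, variances at most $v_0$, and total variance $V$. Then $\Pr[\sum_jg_j^2\le V/4]\le e^{-V/(8v_0)}$.*

*(c) For fixed $Y_0\in\mathbb S^n$, the probability that $Y_0+G$ has $k$ eigenvalues in $[-\varepsilon,\varepsilon]$ is at most $n^k(2n\varepsilon)^{k(k+1)/2}$.*

*Proof. Part (a).* On the ellipsoid $\{D^{1/2}w:|w|\le1\}$, the increments of $z\mapsto z^\top Gz$ have standard deviation $O(|z-z'|)$. The Sudakov–Fernique inequality bounds the expected norm by $O(\sqrt{\operatorname{tr}D})$. By Jensen's inequality, zeroing a block does not increase this expectation. The norm is $O(1)$-Lipschitz in the Gaussian entries, so concentration gives the claim.

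*Part (b).* For $\theta=1/(2v_0)$,
$$\mathbb Ee^{-\theta g_j^2}\le(1+2\theta\operatorname{Var}g_j)^{-1/2}\le e^{-\theta\operatorname{Var}(g_j)/2}.$$
Now apply Markov's inequality.

*Part (c).* Suppose that $Y=Y_0+G$ has such eigenvalues, and collect the eigenvectors in an $n\times k$ matrix $U$. Choose a set $J$ of $k$ rows maximizing $|\det U_J|$. Then $X=UU_J^{-1}$ equals the identity on the rows $J$, and Cramer's rule bounds its entries by one. The columns of $X$ and $YX$ therefore have norms at most $\sqrt n$ and $\varepsilon\sqrt n$.

Fix $J$, and condition on the entries outside $J\times J$. If two outcomes $Y,Y'$ admit such matrices $X,X'$, then $Y_{JJ}-Y'_{JJ}=X'^\top(Y-Y')X$ has entries at most $2n\varepsilon$ in absolute value. So $k(k+1)/2$ independent entries, each with density below $1/2$, must lie in fixed intervals of length $4n\varepsilon$. Summing over $J$ finishes the proof. ∎

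## 4 The three terms of the barrier

### 4.1 The spectral term

Let $s_1\le\dots\le s_n$ be the eigenvalues of $S$, and let $d_i=\lambda/(s_i+\lambda)$ be those of $D$. Put $E:=I-D$ and $\rho:=\operatorname{tr}[D^pE]$. Then
$$\widetilde H=E^{1/2}TE^{1/2}=\lambda^{-1}D^{1/2}HD^{1/2}.\tag{4.1}$$

**Lemma 4.1** (The cutoff). *The following hold for every $S\succ0$.*

*(a) $s_k\le2\lambda$, $\ \operatorname{tr}D\ge r$, and $\operatorname{tr}D^{p+j}\ge3^{-j}r$ for $j=1,2$.*

*(b) $p\rho\ge1/4$.*

*(c) $\|T\|\le(p+1)\|H\|_\lambda+4\sqrt q$.*

*Proof. Part (a).* Eigenvalues above $2\lambda$ contribute at most $n3^{-p}\le1$ to (2.1). Hence at least $r-1\ge k$ eigenvalues are at most $2\lambda$. Next, $D\succeq D^p$. Finally, the power mean inequality gives $\operatorname{tr}D^{p+j}\ge r(r/n)^{j/p}\ge3^{-j}r$.

*Part (b).* The numbers $w_i=d_i^p\in(0,1)$ sum to $r$, which is at distance $1/2$ from the integers. So $\sum_i\min\{w_i,1-w_i\}\ge1/2$, and $\sum_iw_i(1-w_i)\ge1/4$. Now use $1-w_i\le p(1-d_i)$.

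*Part (c).* Let $P$ project onto the eigenvectors with $s_i\le\lambda/p$. There $d_i^p\ge1/3$, so $\|PT\|\le\sqrt{3q}$. On the complement, $1-d_i\ge1/(p+1)$, so (4.1) gives $\|(I-P)T(I-P)\|\le(p+1)\|H\|_\lambda$. ∎

**Lemma 4.2** (Derivatives of the spectral term). *The functions $f$ and $\tau:=\log\lambda(S)$ are smooth, and*
$$f'=-\operatorname{tr}[D^pT],\qquad q\le f''\le(p+1)q,\qquad|f'''|\lesssim p^2\|T\|q,$$
$$|\tau'|\le\min\{\|T\|,2\sqrt{pq}\},\qquad|\tau''|\lesssim p^2q,\qquad|\tau'''|\lesssim p^3\|T\|q .$$
*Moreover, $f(S)\ge-(r/n)\log\det S-rp$.*

*Proof.* We first treat $\tau$ as an independent variable and expand all partial derivatives into trace words. We then differentiate the equation for the cutoff.

*Partial derivatives.* Work in an eigenbasis of $S$, and let $g(t,\tau):=\operatorname{tr}u(e^{-\tau}(S+tH))-r\tau$. With $\lambda=e^\tau$,
$$S^{1/2}\,\lambda(S+tH+\lambda I)^{-1}S^{-1/2}=(I+tET)^{-1}D.$$
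Writing partial derivatives as subscripts, we obtain
$$g_t=-\operatorname{tr}\big[((I+tET)^{-1}D)^p(I+tT)^{-1}T\big],\qquad g_\tau=w-r,\qquad w:=\operatorname{tr}\big[((I+tET)^{-1}D)^p\big].$$
At $t=0$, this gives $w_\tau=p\rho>0$, $\ w_t=-p\operatorname{tr}[D^pET]$, and
$$g_{tt}=q+\sum_{l=0}^{p-1}\sum_{i,j}d_i^l(1-d_i)d_j^{p-l}T_{ij}^2 .\tag{4.2}$$

For $j\le3$, the coefficient of $t^j$ in $g_t$ or in $w$ is a signed sum of $O(p^j)$ words of total degree $p$ in $D$. Since $\partial_\tau D=DE=-\partial_\tau E$, a derivative in $\tau$ inserts a diagonal factor of norm $O(p)$. Put
$$\eta:=\sum_id_i^p(1-d_i)|T_{ii}|\le\min\{\rho\|T\|,\sqrt{\rho q}\}.$$
Using Lemma 3.3 for the words with two or three letters $T$, we get
$$\begin{gathered}|w_{\tau\tau}|\lesssim p^2\rho,\qquad|w_{t\tau}|\lesssim p^2\eta,\qquad|w_{tt}|\lesssim p^2q,\qquad|g_{ttt}|\lesssim p^2\|T\|q,\\|w_{\tau\tau\tau}|\lesssim p^3\rho,\qquad|w_{t\tau\tau}|\lesssim p^3\eta,\qquad|w_{tt\tau}|\lesssim p^3q,\qquad|w_{ttt}|\lesssim p^3\|T\|q.\end{gathered}$$

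*The cutoff.* By the implicit function theorem, $\tau$ is smooth and $\tau'=-w_t/w_\tau$. Thus $|\tau'|\le\eta/\rho\le\min\{\|T\|,\sqrt{q/\rho}\}$. Differentiating $w=r$ twice more gives
$$\begin{aligned}-p\rho\tau''&=w_{tt}+2\tau'w_{t\tau}+\tau'^2w_{\tau\tau},\\-p\rho\tau'''&=w_{ttt}+3\tau'w_{tt\tau}+3\tau'^2w_{t\tau\tau}+\tau'^3w_{\tau\tau\tau}+3\tau''(w_{t\tau}+\tau'w_{\tau\tau}).\end{aligned}$$
The first right side is $O(p^2q)$, so $\rho|\tau''|\lesssim pq$. The second is then $O(p^3\|T\|q)$. Lemma 4.1(b) now gives the three bounds on $\tau$.

*The function $f$.* Stationarity in $\tau$ gives $f'=g_t$ and
$$f''=g_{tt}-w_t^2/w_\tau,\qquad f'''=g_{ttt}+3\tau'w_{tt}+3\tau'^2w_{t\tau}+\tau'^3w_{\tau\tau}.$$
The upper bounds follow from the estimates above. By Cauchy–Schwarz, $w_t^2/w_\tau\le p\sum_id_i^p(1-d_i)T_{ii}^2$. This is the contribution of the terms $i=j$ to the double sum in (4.2). All other terms are nonnegative, so $f''\ge q$.

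Finally, $u(t)=\log(1+1/t)-\sum_{j<p}j^{-1}(1+t)^{-j}$ and $u\ge0$. Hence $u(t)\ge(r/n)(\log(1/t)-p)$, which gives the last claim. ∎

### 4.2 The Lee–Sidford term

The term $\psi$ need not be convex, because the shift moves with $S$. The spectral term pays for this defect.

**Lemma 4.3** (Derivatives of the shifted potential). *We have*
$$(\psi')^2\lesssim v+pq,\qquad\frac v2-O(p^2q)\le\psi''\lesssim pv+p^2q,\qquad|\psi'''|\lesssim p^{5/2}\|T\|(v+p^2q).$$

*Proof.* Normalize the first three derivatives of the curve $S+tH+\lambda(S+tH)I$ by $(S+\lambda I)^{-1/2}$ on both sides. They become
$$U_1=\widetilde H+\tau'D,\qquad U_2=(\tau''+\tau'^2)D,\qquad U_3=(\tau'''+3\tau'\tau''+\tau'^3)D.$$
By Lemma 4.2, $\|U_1\|\le2\|T\|$, $\ \|U_2\|\lesssim p^2q$, and $\|U_3\|\lesssim p^3\|T\|q$. Since $\operatorname{tr}M\le2$, we also have $v/2-8pq\le\operatorname{tr}[MU_1^2]\le2v+16pq$.

In these coordinates the chain rule reads
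$$\begin{gathered}\psi'=-\operatorname{tr}[MU_1],\qquad\psi''=\nabla^2\varphi[U_1,U_1]-\operatorname{tr}[MU_2],\\\psi'''=\nabla^3\varphi[U_1,U_1,U_1]+3\nabla^2\varphi[U_1,U_2]-\operatorname{tr}[MU_3].\end{gathered}$$
Cauchy–Schwarz bounds the mixed term by $O(p\|U_1\|\|U_2\|)$. Fact 3.2 bounds the other terms. ∎

### 4.3 The redundant term

**Lemma 4.4** (Leading blocks). *With probability at least $1-e^{-cr^2}$, the following hold for all $h\in\mathbb R^m$ and all $k\le N\le n$.*

*(a) $\|\mathcal A(h)_N\|\lesssim(\sqrt N+r)|h|$.*

*(b) $\sum_{i\le k}\sum_{i<j\le N}\mathcal A(h)_{ij}^2\ge ckN|h|^2$.*

*(c) If $N\ge16r^2$, then $\lambda_{\min}(\mathcal A(h)_N)\le-\sqrt N|h|/2$.*

*Proof.* Fix $N$ and a unit vector $h$. Then $\mathcal A(h)_N$ is a GOE matrix plus a fixed matrix of norm at most $\kappa\le r$. Part (a) follows from Lemma 3.4(a). Part (b) follows from Lemma 3.4(b), since the sum has at least $kN/4$ terms.

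For (c), the semicircle law and Gaussian concentration give the GOE matrix an eigenvalue below $-\sqrt N$, except with probability $e^{-cN}$. The fixed part has norm at most $\sqrt N/4$.

Thus each statement holds with room to spare, except with probability $e^{-cr^2}$. With the same probability, all entries of all $G_i$ are at most $n$ in absolute value, and the three quantities are then $n^{O(1)}$-Lipschitz in $h$. It remains to take a union bound over $N$ and a net of size $n^{O(m)}$. This is affordable because $r^2\ge K_0^2mp$. ∎

At a point of $\Omega$, define
$$\mu:=\|S_k\|,\qquad\beta:=\max\Big\{\frac r\mu,\ \max_{N\in\mathcal N}\sqrt{\frac N{\mu(x+\gamma_N)}}\Big\}.$$

**Lemma 4.5** (The constraints are redundant). *On the event of Lemma 4.4, every point of $\Omega$ satisfies $x+\gamma_N>\sqrt N|y|/2$ for $N\in\mathcal N$. The function $B$ is an $O(r+p)$-self-concordant barrier for a domain containing $\Omega$. On $\Omega$,*
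$$\beta|h|\lesssim\sqrt{B''}.\tag{4.3}$$

*Proof. The domain.* Let $N\in\mathcal N$. The first claim follows from $0\prec S_N\preceq(x+\gamma_N)I+\mathcal A(y)_N$ and Lemma 4.4(c). Part (a) of that lemma then gives $\|S_N\|\lesssim x+\gamma_N$.

The matrices $S$ and $\mathcal A(y)$ agree off the diagonal, and $S_N^2\preceq\|S_N\|S_N$. Hence part (b) gives
$$ckN|y|^2\le\sum_{i\le k}(S_N^2)_{ii}\le\|S_N\|\operatorname{tr}S_k\lesssim(x+\gamma_N)\operatorname{tr}S_k .$$
For small $c_1$, all the logarithms in $B$ are therefore defined on $\Omega$. By Fact 3.1, the parameter is at most $k+2|\mathcal N|$.

*The Hessian.* The term $-\log\det S_k$ has second derivative at least $\|H_k\|_F^2/\mu^2\ge ck^2|h|^2/\mu^2$.

For the term indexed by $N$, take a direction in which its second derivative is below one. The steps $\pm(\xi,h)$ stay in its domain. So the positive affine functions $x+\gamma_N$ and $\operatorname{tr}S_k$ at most double, and
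$$c_1kN|y\pm h|^2\le4(x+\gamma_N)\operatorname{tr}S_k\le4k\mu(x+\gamma_N).$$
The parallelogram law gives $N|h|^2\lesssim\mu(x+\gamma_N)$. Homogeneity proves (4.3). ∎

## 5 Self-concordance of the barrier

### 5.1 Directions orthogonal to the current point

**Lemma 5.1** (Decoupling). *With probability at least $1-e^{-cr^2}$, the following hold at every $(x,y)\in\Omega$ with $y\ne0$ and $|x|\le n^4|y|$.*

*(a) $s_k\ge n^{-3}|y|$.*

*(b) If $\lambda(S)\le n^4|y|$, then every direction $(\xi,h)$, with $h=ay+h_\perp$ and $h_\perp\perp y$, satisfies*
$$\|\mathcal A(h_\perp)\|_\lambda\lesssim\sqrt q+|a|.$$

*Proof.* We build a net whose size does not depend on $\Gamma$, and we use independence at each net point.

We work on the event of Lemma 4.4, so $\|\mathcal A(h)\|\lesssim n|h|$. Divide the slack and the direction by $|y|$. After renaming, $S=xI+t\Gamma+\mathcal A(y)$ with $|y|=1$, $|x|\le n^4$ and $t>0$.

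*The net.* Regard $\lambda\in[n^{-3}/2,n^4]$ as a free parameter, and put
$$Z:=(I+t\Gamma)^{-1},\qquad Y:=(x+\lambda-1)I+\mathcal A(y),\qquad R:=(S+\lambda I)^{-1}=(Z^{-1}+Y)^{-1}.$$
The diagonal entries of $Z$ are monotone in $t$ and lie in $[0,1]$. So the curve $t\mapsto Z$ has length at most $n$. We measure distances in $t$ along this curve. Since $RZ^{-1}=I-RY$,
$$\mathrm dR=-R\,\mathrm dY\,R+(I-RY)\,\mathrm dZ\,(I-YR).$$

Start from $S\succ0$, where $\|R\|\le2n^3$, and move $(t,x,y,\lambda)$ by at most $\delta=n^{-K}$, for a large absolute constant $K$. We have $\|Y\|\le n^{O(1)}$, so $R$ changes at rate at most $n^{O(1)}(1+\|R\|)^2$. Hence $R$ stays bounded and $S+\lambda I$ stays positive definite. The matrix $D=\lambda R$ changes by at most $n^{O(1)}\delta$, with an exponent independent of $K$.

Fix a deterministic $\delta$-net of these parameters. It has size $n^{O(m)}$.

*Part (a).* Suppose that $s_k<n^{-3}$, and take $\lambda=n^{-3}$. Then $D$ has $k$ eigenvalues above $1/2$. At the nearest net point it has $k$ eigenvalues above $1/3$, so the slack there has $k$ eigenvalues in $[-3n^{-3},3n^{-3}]$. By Lemma 3.4(c), this has probability at most $n^{-k(k-1)/2}$ at each net point. A union bound proves (a).

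*Part (b): two estimates.* By (a) and Lemma 4.1(a), $\lambda=\lambda(S)$ lies in the range of the net. By homogeneity we may assume $|h_\perp|=1$. If $|a|\ge n^5$, then $\|\mathcal A(h_\perp)\|_\lambda\lesssim n/\lambda\lesssim|a|$. So assume $|a|\le n^5$.

Put $\Lambda:=\operatorname{tr}D^{p+1}\cdot\operatorname{tr}D$. By Lemma 4.1(a), $\Lambda\ge r\operatorname{tr}D/3\ge r^2/3$. We claim that
$$\|D^{1/2}\mathcal A(h_\perp)D^{1/2}\|^2\lesssim\operatorname{tr}D+r^2,\qquad\operatorname{tr}[D^{p+1}HDH]\ge\Lambda/8.\tag{5.1}$$
The first estimate does not involve $\xi$. If $|\xi|\ge n^8$, the second follows from
$$\|D^{(p+1)/2}HD^{1/2}\|_F\ge|\xi|\sqrt{\operatorname{tr}D^{p+2}}-O(n^{13/2})\ge n\ge\sqrt\Lambda.$$

Extend the net to include $|a|\le n^5$, $|\xi|\le n^8$, and orthonormal pairs $(y,h_\perp)$. Its size remains $n^{O(m)}$.

Fix a net point and condition on $\mathcal A(y)$, which determines $D$. We need only consider outcomes with $0\prec D\preceq(1+1/p)I$ and $\Lambda\ge r^2/4$. Because $h_\perp\perp y$, the noise in $\mathcal A(h_\perp)$ is still a GOE matrix. Lemma 3.4(a) and $\kappa\le r$ give the first estimate.

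In an eigenbasis of $D$, the second quantity is $\sum_{i,j}d_i^{p+1}d_jH_{ij}^2$. It is a sum of squares of independent Gaussians, with variances $O(1)$ and total variance at least $\Lambda$. By Lemma 3.4(b), it is at least $\Lambda/4$.

Both estimates fail with probability at most $e^{-cr^2}$. A union bound and the continuity established above give (5.1) everywhere.

*Part (b): conclusion.* By (4.1) and (5.1),
$$\|\mathcal A(h_\perp)\|_\lambda^2\lesssim\frac{\operatorname{tr}D+r^2}{\lambda^2}\lesssim\frac\Lambda{\lambda^2}\lesssim\operatorname{tr}[D^p\widetilde H^2]\le q .\qquad∎$$

### 5.2 Arbitrary directions

**Lemma 5.2** (Reduction to two fixed matrices). *On the events of Lemmas 4.4 and 5.1, for every point of $\Omega$ and every direction there is $H_0\in\operatorname{span}\{I,\Gamma\}$ with*
$$\|H-H_0\|_\lambda\lesssim\sqrt q+p\sqrt{B''}.$$

*Proof.* We compare $\mathcal A(h)$ with a diagonal matrix and then split according to the size of $\beta|y|$.

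*A diagonal comparison.* Let $\Delta$ be diagonal with entries $\Delta_i:=\max\{x+\gamma_i,0\}+\mu$. Partition the entries $(i,j)$ of $\Delta^{-1/2}\mathcal A(h)\Delta^{-1/2}$ according to $\max\{i,j\}$, and apply Lemma 4.4(a).

The part with $\max\{i,j\}\le16r^2$ has norm $O(r|h|/\mu)$. For $N\in\mathcal N$, the part with $N<\max\{i,j\}\le2N$ is a sum of two rectangular blocks. Each has all its rows or all its columns beyond $N$, so its norm is $O\big(\sqrt N|h|/\sqrt{\mu(x+\gamma_N)}\big)$. There are $O(p)$ parts. Hence, for an absolute constant $K$ and all $h$,
$$\|\Delta^{-1/2}\mathcal A(h)\Delta^{-1/2}\|\le Kp\beta|h|.\tag{5.2}$$

*Case 1: $Kp\beta|y|\le1/12$.* Then $-\Delta/12\preceq\mathcal A(y)\preceq\Delta/12$. We show that $S+\lambda I\succeq\Delta/20$.

Positivity of the first diagonal entry of $S$ gives $x\ge-\mu$. Thus $xI+\Gamma+2\mu I\succeq\Delta$, and $S+2\mu I\succeq\frac{11}{12}\Delta$.

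Next, $\mu=\|S_k\|\le\max\{x+\gamma_k,0\}+\Delta_k/12$ forces $x+\gamma_k\ge\mu/2$. On the coordinates $k,\dots,n$ we therefore have $xI+\Gamma\succeq\Delta/3$, and so $S\succeq\Delta/4\succeq\mu I/4$ there. The Courant–Fischer theorem gives $s_k\ge\mu/4$, and Lemma 4.1(a) gives $\mu\le8\lambda$. Consequently,
$$S+\lambda I\succeq(S+2\mu I)/16\succeq\Delta/20.$$
Take $H_0=\xi I$. By (5.2) and (4.3), $\|H-H_0\|_\lambda\lesssim p\beta|h|\lesssim p\sqrt{B''}$.

*Case 2: $\lambda\ge n\mu$.* Again take $H_0=\xi I$. Then $\|H-H_0\|_\lambda\lesssim n|h|/\lambda\le\beta|h|\lesssim\sqrt{B''}$.

*Case 3: $Kp\beta|y|>1/12$ and $\lambda<n\mu$.* The definition of $\beta$ and the bound $x+\gamma_N>\sqrt N|y|/2$ give $\mu\lesssim p^2n|y|$. Moreover, $|x|\le\mu+|\mathcal A(y)_{11}|$. Hence $|x|,\lambda\le n^4|y|$, and Lemma 5.1(b) applies.

Write $h=ay+h_\perp$ with $h_\perp\perp y$. Then $|a|\le|h|/|y|\lesssim p\beta|h|\lesssim p\sqrt{B''}$, and
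$$H=\mathcal A(h_\perp)+aS+H_0,\qquad H_0:=(\xi-ax)I-a\Gamma .$$
Since $\|S\|_\lambda\le1$, we get $\|H-H_0\|_\lambda\lesssim\sqrt q+|a|$. ∎

### 5.3 Proof of the main geometric result

*Proof of Theorem 2.1.* For large $K_0$, the events of Lemmas 4.4 and 5.1 hold together with probability at least $1-(2n)^{-m}$. We prove (b) first.

*Part (b).* Take $H_0$ from Lemma 5.2. The norm $U\mapsto\operatorname{tr}[MU^2]^{1/2}$ is at most $\sqrt2\|U\|$. The last claim of Fact 3.2 therefore gives
$$\|H_0\|_\lambda\le3\operatorname{tr}[M\widetilde H_0^2]^{1/2}\le3\sqrt v+3\sqrt2\,\|H-H_0\|_\lambda .$$
Hence $\|H\|_\lambda^2\lesssim Q$. Lemma 4.1(c) then gives $\|T\|^2\lesssim p^2Q$.

For large $K_1$, Lemmas 4.2 and 4.3 give $(F/\alpha-f)''\ge Q/2$ and $F''\lesssim\alpha pQ$. This completes (b).

*Part (a).* By Lemmas 4.2, 4.3 and 4.5,
$$|F'''|/\alpha\lesssim p^{5/2}\|T\|Q+p^2(B'')^{3/2}\lesssim p^{7/2}Q^{3/2}.$$
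Since $\alpha=K_2p^7$, a large $K_2$ gives $|F'''|\le2(F'')^{3/2}$.

For the gradient, we have $(f')^2\le rq$ by Cauchy–Schwarz, $(B')^2\lesssim(r+p)B''$, and $(\psi')^2\lesssim Q$. Therefore
$$(F')^2\lesssim\alpha^2p^2(r+p)Q\lesssim p^9(r+p)F'',$$
which gives the stated value of $\nu$.

The convex function $F/\alpha-f$ is bounded below on bounded sets. The function $f$ diverges at the boundary by the last claim of Lemma 4.2, so $F$ does too. Finally, the Hessian is positive definite: $Q=0$ implies $H=0$, and then Lemma 4.4(b) gives $(\xi,h)=0$. ∎

# Part II. Optimality and implementation

## 6 Lower bounds

**Theorem 6.1** (Both terms are necessary).

*(a) Let $\kappa=0$ and $m\ge Kp^2$, for a large absolute constant $K$. With probability $1-O(1/n)$, for all $C$ simultaneously, every self-concordant barrier for $\Omega$ has $\nu\ge c\sqrt{m/p}$. The same holds for $\{y:I+\mathcal A(y)\succ0\}$.*

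*(b) For all $m,n,\kappa$, there are $\bar A_i$ and $C$ as in (1.1) such that, with probability at least $9/10$, every self-concordant barrier for $\Omega$ has $\nu\ge c\min\{m,n,\kappa\}$.*

### 6.1 An approximate cube

The following is a robust form of the simple-vertex bound of [NN94].

**Lemma 6.2** (Cube bound). *Suppose that at some point of a spectrahedron there are $\ell$ directions whose normalized slack directions $T_1,\dots,T_\ell$ satisfy $\|T_i\|\ge1/3$ and $\|\sum_i\pm T_i\|\le K$ for all signs. Then every self-concordant barrier has $\nu\ge c\ell/K^2$.*

*Proof.* Divide the directions by $2K$, and consider the cube of their combinations with coefficients in $[-1,1]$. On this cube the slack lies between $S/2$ and $3S/2$.

Steps of local norm below one are feasible. So the second derivative of the barrier along each edge direction is at least $(9K)^{-2}$ throughout the cube. Randomizing one sign at a time shows that the average value at a vertex exceeds the value at the center by at least $\ell/(162K^2)$.

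The doubled cube lies in the closure of the domain. By concavity of $e^{-F/\nu}$, the value at each vertex exceeds the value at the center by at most $\nu\log2$. ∎

### 6.2 Clustering the smallest eigenvalues

For $X\in\mathbb S^n$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, let $\bar\lambda$ be the mean of $\lambda_1,\dots,\lambda_\ell$. Define the *spread* $V(X):=\sum_{i\le\ell}(\lambda_i-\bar\lambda)^2$. The bound in the next lemma does not depend on $n$.

**Lemma 6.3** (Spread under noise). *If $X$ is fixed and $G$ is a GOE matrix, then $\mathbb EV(X+\eta G)\le V(X)+2\ell^2\eta^2$.*

*Proof.* The matrix $X+\eta G$ is a symmetric Brownian motion at time $\eta^2$. At positive times its eigenvalues are distinct and satisfy Dyson's equation [AGZ10, Section 4.3],
$$\mathrm d\lambda_i=\sqrt2\,\mathrm dW_i+\sum_{j\ne i}\frac{\mathrm dt}{\lambda_i-\lambda_j}.$$
By Itô's formula, the drift of $V$ is
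$$2(\ell-1)+\ell(\ell-1)+2\sum_{j>\ell}\sum_{i\le\ell}\frac{\lambda_i-\bar\lambda}{\lambda_i-\lambda_j}.$$
The function $t\mapsto1/(t-\lambda_j)$ decreases on $t<\lambda_j$. So each inner sum is nonpositive, by Chebyshev's sum inequality. The drift is thus at most $2\ell^2$. Localization and Fatou's lemma give the claim. ∎

### 6.3 Proof of the lower bounds

*Proof of Theorem 6.1(a).* We halve the expected spread in each of $J:=20p$ rounds, and then use the remaining variables to build a cube.

Reserve the first variable, and $J$ blocks of $m':=\lfloor m/(4J)\rfloor$ variables. The rest form a final block of size at least $m/2$. Let $\ell:=\lfloor c_0\sqrt{m'}\rfloor$, for a small absolute constant $c_0$. Start from $y=e_1$.

*One round.* Condition on the earlier rounds, and let $X=\mathcal A(y)$. Let the $n\times\ell$ matrix $P$ contain eigenvectors for the $\ell$ smallest eigenvalues of $X$. Put
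$$Y:=\bar\lambda I-P^\top XP,\qquad\eta:=4\sqrt{V(X)/m'}.$$
Then $\|Y\|_F^2=V(X)$ and $V(X+PYP^\top)=0$. If $\eta=0$, skip the round.

Consider the map $\Pi:h\mapsto P^\top\mathcal A(h)P$ on the next block. In orthonormal coordinates it is an $\frac{\ell(\ell+1)}2\times m'$ matrix with independent $N(0,2)$ entries. Draw also an auxiliary $\ell\times\ell$ GOE matrix $g$.

Call the round *successful* if the least singular value of $\Pi$ is at least $\sqrt{m'}/2$ and $\|g\|_F\le\sqrt{m'}/4$. By the standard Gaussian bounds, this fails with probability at most $e^{-cm'}\le n^{-2}$.

In a successful round, the least-norm solution of $\Pi h=Y+\eta g$ has norm at most $\eta/2+\eta/2$. Add a vector from $\ker\Pi$ so that $|h|=\eta$. In an unsuccessful round, take $h$ to be $\eta$ times a fixed unit vector in the block. Replace $y$ by $y+h$.

In a basis extending $P$, the vector $h$ depends on the new matrices only through their leading $\ell\times\ell$ blocks. Let $G$ have leading block $g$, and let its other entries be those of $\mathcal A(h)/\eta$. Then $G$ is a GOE matrix independent of the earlier rounds. On success,
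$$\mathcal A(y+h)=X+PYP^\top+\eta G.$$
By Lemma 6.3,
$$\mathbb E\big[V(\mathcal A(y+h))\mathbf 1_{\rm success}\big]\le2\ell^2\eta^2\le V(X)/2 .$$

*The point.* The initial expected spread is at most $2n^2$. By Markov's inequality, with probability $1-O(1/n)$, the $\ell$ smallest eigenvalues after $J$ rounds lie in an interval of length $\delta:=n^{-4}$.

Choose $x$ so that $S=xI+\mathcal A(y)$ has smallest eigenvalue $\delta$, and put $D_0:=\delta S^{-1}\preceq I$. Recall that $r=\Theta(\sqrt{mp})$ here. If $r>n/2$, then $\operatorname{tr}D_0\le2r$. Otherwise, apply Lemma 5.1(a) with $\Gamma=0$. Since $|y|\ge1$ and $|x|\lesssim n|y|$, it gives $s_k\ge n^{-3}$. Hence $\operatorname{tr}D_0\le k+1\le2r$ in this case too.

*The cube.* Define $P$ at this point and $\Pi$ on the final block, and condition on the earlier rounds and on $\Pi$. Let $h_i$ be the least-norm solution of $\Pi h_i=e_ie_i^\top$. The direction $\delta h_i$ has $T_i=D_0^{1/2}\mathcal A(h_i)D_0^{1/2}$, and $\|T_i\|\ge1/2$ because $s_i\le2\delta$.

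With probability $1-O(1/n)$, the least singular value of $\Pi$ is $\Omega(\sqrt m)$. Then every signed sum $h=\sum_i\pm h_i$ has $|h|\lesssim\sqrt{\ell/m}$. The leading block of $\mathcal A(h)$ has norm one. Its other entries are those of $|h|$ times a GOE matrix.

Apply Lemma 3.4(a) with $t=\sqrt{2r}$, and take a union bound over the $2^\ell\le2^r$ sign patterns. With probability $1-O(1/n)$,
$$\Big\|\sum_i\pm T_i\Big\|\lesssim1+\sqrt{\ell r/m}\lesssim1 .$$
Lemma 6.2 now proves the claim for $C=0$.

*Other domains.* For general $C$, multiply the point and the directions by $L$. As $L\to\infty$, the point becomes feasible and the normalized directions converge to the $T_i$.

For the random spectrahedron, it suffices to know that $x>0$, since we can then divide by $x$. The semidefinite cone has statistical dimension $n(n+1)/4$. So a uniformly random subspace of dimension at most $n^2/8$ meets it only at zero, except with probability $O(e^{-cn^2})$ [ALMT14, Theorem I]. Hence $\lambda_{\min}(\mathcal A(y))<0$ and $x>0$. ∎

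*Proof of Theorem 6.1(b).* Let $\ell:=\min\{m,n,\lfloor c_0\kappa\rfloor\}$. If $\ell=0$, the claim follows from $\nu\ge1$. Otherwise, take $\bar A_i=\kappa e_ie_i^\top$ for $i\le\ell$ and $\bar A_i=0$ for $i>\ell$. Let $-C=\operatorname{diag}(0_\ell,LI_{n-\ell})$.

At the point $(1,0)$, use the directions $h_i=e_i/\kappa$. The deterministic part of $T_i$ is $e_ie_i^\top$. By Lemma 3.4(a) and a union bound, with probability at least $0.95$, the noise in the leading block of every $T_i$ and every signed sum has norm $O(\ell/\kappa)\le1/4$. For large $L$, the other blocks contribute at most $1/4$ with probability at least $0.95$. Lemma 6.2 applies with $K=2$. ∎

## 7 The algorithm

We count exact real arithmetic operations, as in [SZ26]. We also use the multiplication bounds quoted in [SZ26, Fact 7.2]: $\omega\le9/4$, and an $n\times n$ matrix can be multiplied by an $n\times\sqrt n$ matrix in $n^{2+o(1)}$ operations.

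Write $z=(x,y)$ and $\mathbf b=(b_0,b)$. The same argument applies on the slice $x=0$.

**Theorem 7.1** (Path following). *Let $m\le n$ and $\kappa=O(\sqrt m)$, and assume the event of Theorem 2.1. Suppose we are given $\kappa$, an eigenbasis of $C$, a number $t_0>0$, and a point $z_0$ at which $F+t_0\mathbf b^\top z$ has Newton decrement at most $c/p$. Let $L:=\log(2+m/(t_0\epsilon))$.*

*Then a randomized algorithm finds a point of $\Omega$ with objective error at most $\epsilon$, with probability at least $1-1/n$. It uses $\widetilde O(m^{1/4}L)$ iterations, each of cost $\widetilde O\big((n^\omega+mn^2)n^{o(1)}\big)$.*

Here $\widetilde O$ hides powers of $\log n$, of $\log(2+L)$, and of the doubly iterated logarithm of the condition number of the initial slack. The algorithm returns a dual solution only. At $m=n$, its total cost is $n^{13/4+o(1)}L$ up to these factors.

*Proof.* We show that an approximate gradient and a rough preconditioner suffice, and then compute both.

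*Iterations.* Suppose that we have $P\preceq\nabla^2F\preceq\theta P$ with $\theta=O(p)$. Suppose also that $\widehat g$ approximates $\nabla F+t\mathbf b$ with error $\varepsilon$ in the dual local norm. Update
$$z\gets z-(\theta P)^{-1}\widehat g,\qquad t\gets(1+\varepsilon/\sqrt\nu)\,t.$$
If the decrement is $\delta$, the step has local norm at most $\delta+\varepsilon$. Self-concordance bounds the new decrement by $(1-1/\theta)\delta+O(\varepsilon+\delta^2)$.

Thus $\delta\le c/p$ is invariant when $\varepsilon$ is a small multiple of $p^{-2}$. The objective error is at most $2\nu/t$ [Nes18, Chapter 5]. Hence $\widetilde O(\sqrt\nu L)=\widetilde O(m^{1/4}L)$ iterations suffice.

*The gradient.* Equation (2.1) and $r\le n/2$ place $\lambda$ in $[s_1/2,\,2ps_n]$. Each iteration changes the condition number of $S$ by a constant factor. So bisection on $\log\lambda$ attains relative error $n^{-K}$ with $\widetilde O(1)$ matrix inversions and products.

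Lemmas 11.4 and 11.5 of [SZ26], applied with at most two coefficient matrices, compute $M$ to any inverse-polylogarithmic error in trace norm in $\widetilde O(n^\omega)$ operations.

The required derivatives are
$$f'=-\operatorname{tr}[D^pT],\qquad\psi'=-\operatorname{tr}[M\widetilde H]-\operatorname{tr}[MD]\operatorname{tr}[D^pET]/\rho .$$
The error in $\lambda$ changes them by at most $n^{O(1)-K}\|T\|$; for $\psi'$ this uses the Hessian bound in Fact 3.2. A trace-norm error $\varepsilon'$ in $M$ changes them by $O(\varepsilon')\|T\|$. By Theorem 2.1(b), both errors can be made smaller than $\varepsilon$ in the dual local norm.

Each derivative has the form $\langle Y,H\rangle$ for a computed matrix $Y$, so pairing with all the $A_i$ costs $O(mn^2)$. The gradient and Hessian of $B$ involve only $y$ and the $k\times k$ blocks of the $A_i$, and they fit in the same budget.

*The preconditioner.* By Theorem 2.1(b), $Q$ is within constant factors of $p^2(q+B'')+\|H\|_\lambda^2$. The proof uses only $\operatorname{tr}M=O(1)$ and the last inequality of Fact 3.2. Both survive the approximations above up to constants, so we may build $Q$ from the computed $\lambda$ and $M$.

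Factor $S^{-1}=J^\top J$ and $S^{-1}D^p=\sum_{j\le n}u_ju_j^\top$. Put $w_j:=u_j^\top Su_j$. Then
$$q=\sum_j|JHu_j|^2,\qquad|JHu_j|^2\le w_j\|T\|^2\lesssim w_jp^2Q,\qquad\sum_jw_j=r .$$
Sample $\widetilde O(r)$ indices with probabilities $w_j/r$, and reweight. By the matrix Bernstein inequality [Tro15], the sample approximates $p^2q$ within $Q/10$ in all directions at once. The form $v$ is treated in the same way, with total weight $O(1)$. After scaling, this gives $P$.

Since $r=\widetilde O(\sqrt m)$, forming all the sampled vectors $JA_iu_j$ costs $mn^{2+o(1)}$. Their Gram matrix costs $\widetilde O(nrm^{\omega-1})=\widetilde O(mn^2)$. A union bound over the iterations completes the proof. ∎

## AI Methodology

The question, the proofs and the text were produced by an AI system. The proofs have not been refereed or machine-checked.
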